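# SHARP CONTROL CONDITIONS FOR AN ITERATIVE METHOD FOR MIXED EQUILIBRIUM PROBLEMS, STRICT PSEUDO-CONTRACTIONS AND NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Ye and Huang for a mixed equilibrium problem, countably many strict pseudo-contractions and a nonexpansive semigroup in Hilbert space. It has anchor weights $\alpha_n$, relaxation parameters $\beta_n$ and averaging times $t_n$. Under their hypotheses on the data and a positivity restriction on the step, it converges strongly for every problem if and only if $\sum\alpha_n=\infty$ and, uniformly over intervals $J$ of large indices,
$$\sum_{n\in J}\alpha_n=o\Big(1+\sum_{n\in J}(1-\beta_n)\min\{1,t_n^2\}\Big).$$
Those hypotheses force one constraint set to be boundedly compact. Without compactness, the criterion remains valid if $\liminf t_n>0$, and adding a third condition gives convergence for general $t_n$. When $\beta_n=0$ and the $t_n$ are prescribed lower bounds for the averaging times, the three conditions are necessary and sufficient over all Hilbert spaces. The third does not follow from the first two.

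*Mathematics Subject Classification:* 47H09, 47H10, 47H20, 47J25.

*Keywords:* Mixed equilibrium problem, strict pseudo-contraction, nonexpansive semigroup, control conditions.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C_1,C_2\subset H$ are nonempty closed convex sets, and $F(T)$ is the fixed point set of a mapping $T$. A *nonexpansive semigroup* on $C_2$ is a family $\mathcal S=\{S(s):s\ge0\}$ of nonexpansive self-mappings of $C_2$ with $S(0)=I$, $S(s+t)=S(s)S(t)$ and continuous orbits. We write
$$F(\mathcal S)=\bigcap_{s\ge0}F(S(s)),\qquad \sigma_tx=\frac1t\int_0^tS(s)x\,ds .$$
Given $\Theta:C_1\times C_1\to\mathbb R$ and $\varphi:C_1\to\mathbb R$, the *mixed equilibrium problem* has the solution set
$$\Omega=\{x\in C_1:\Theta(x,y)+\varphi(y)-\varphi(x)\ge0\ \text{ for all }y\in C_1\}.$$

In 1997, Shimizu and Takahashi [1] proved strong convergence of $x_{n+1}=\alpha_nu+(1-\alpha_n)\sigma_{t_n}x_n$ when $F(\mathcal S)\neq\emptyset$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $t_n\to\infty$. Wangkeeree [2] studied a relaxed viscosity version, and Yao et al. [3] treated mixed equilibrium problems together with countably many nonexpansive mappings. Schemes with all three kinds of constraint appear in [4, 5].

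In 2013, Ye and Huang [6] considered
$$\begin{cases}y_n=S_rx_n,\\ x_{n+1}=\alpha_n(u+\gamma f(y_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)\sigma_{t_n}P_{C_2}W_ny_n .\end{cases}\tag{1.1}$$
Here $S_r$ is the resolvent of the mixed equilibrium problem, $W_n$ is built from strict pseudo-contractions $V_1,\dots,V_n$, $f$ is a contraction, and $B=I+\mu A$ with $A$ strongly positive. Their Theorem 3.1 asserts strong convergence to a common solution when
$$\begin{gathered}\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,\\ t_n\to\infty,\qquad \sup|t_{n+1}-t_n|<\infty.\end{gathered}\tag{1.2}$$

Two other results bear on these conditions. Suzuki [7] showed that a mean over one fixed time interval suffices in an implicit scheme for a semigroup alone. Recently, Sulaver [8] studied a viscosity scheme with no semigroup but with vanishing resolvent parameters $r_n$. There $\alpha_n=o(r_n^2)$ is shown to suffice, up to exceptional indices of finite total weight, and a planar example shows that the exponent is sharp. Neither result characterizes the admissible sequences.

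The aim of this paper is such a characterization for (1.1). Let $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$ and $t_n>0$, and put
$$\lambda_n=1-\beta_n,\qquad \tau_n=\min\{1,t_n\},\qquad d_n=\lambda_n\tau_n^2 .$$
For a finite set $J$ of indices write $\alpha(J)=\sum_{n\in J}\alpha_n$, and similarly $\lambda(J)$ and $d(J)$. An *interval* is a set $[k,l]$ of consecutive positive integers. A set $E$ of indices is *negligible* if $\alpha(E\cap J)\to0$ as $\min J\to\infty$, uniformly over intervals $J$ with $\alpha(J)\le2$. Our conditions are:

- **(C1)** $\sum_n\alpha_n=\infty$.
- **(C2)** $\alpha(J)/(1+d(J))\to0$ as $\min J\to\infty$, uniformly over intervals $J$.
- **(C3)** For each $c>0$ the set $\{n:\theta_n>c\}$ is negligible, where
$$\theta_n=\min_{k\le n}\ \alpha([k,n])\Big(\lambda([k,n])+\frac1{d([k,n])}\Big).$$

We also use the following restriction. It makes $\lambda_nI-\alpha_nB$ positive, follows from (1.2), and is used in [6] as well:
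$$\alpha_n\|B\|\le\lambda_n\quad\text{for all large }n.\tag{P}$$

We prove three results. In each, necessity refers to convergence for every problem of the class in question.

1. For the data of [6], subject to (P), conditions (C1) and (C2) are necessary and sufficient. In particular $t_n$ may tend to zero or oscillate, and $\beta_n$ may approach $0$ or $1$.
2. The hypotheses of [6] force $C_1$ to be boundedly compact. For the wider class (D1)–(D4) of Section 2, which has no compactness, (P) and (C1)–(C3) suffice. If $\liminf t_n>0$, then (C3) is redundant.
3. If $\beta_n=0$, then (C1)–(C3) are necessary and sufficient for convergence on the wider class with all averaging times $t_n'\ge t_n$.

For example, let $\alpha_n=1/n$ and $\beta_n=0$, and require only that $t_n\ge1$ at the indices $\lfloor j^\nu\rfloor$, where $\nu\ge1$. Convergence is then guaranteed in finite dimensions for every $\nu$, and in all Hilbert spaces exactly when $\nu<2$.

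Like Maingé [9] and Sulaver [8], we use a descent inequality instead of first proving $\|x_{n+1}-x_n\|\to0$. We combine it with an estimate for $\sigma_t$ valid for every $t>0$ and with a covering argument.

## 2. Preliminaries

The metric projection onto a closed convex set $C$ is denoted by $P_C$. The set $C$ is *boundedly compact* if its bounded closed subsets are compact. A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$. Projections have this property, and it implies
$$\|x-Tx\|^2\le\|x-p\|^2-\|Tx-p\|^2,\qquad p\in F(T).\tag{2.1}$$
A mapping $V$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Vx-Vy\|^2\le\|x-y\|^2+k\|(I-V)x-(I-V)y\|^2 .$$

**Lemma 2.1.** ([10]) *(1) If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $Tq=q$.*

*(2) (Kirszbraun–Valentine) A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

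**Lemma 2.2.** ([11]) *If $V:C_1\to C_1$ is a $k$-strict pseudo-contraction and $k\le a<1$, then $aI+(1-a)V$ is nonexpansive and has the same fixed points as $V$.*

**Lemma 2.3.** ([12]) *Let $a_n,\delta_n\ge0$ and $b_n\in[0,1]$ satisfy $a_{n+1}\le(1-b_n)a_n+\delta_n$. If $\sum b_n=\infty$ and $\sum\delta_n<\infty$, then $a_n\to0$.*

**Lemma 2.4.** *Every finite family of intervals has a subfamily with the same union in which each point lies in at most two members.*

*Proof.* Take a minimal subfamily with the same union. Among three intervals with a common point, one is contained in the union of the other two. □

**Definition 2.1.** ([13]) Let $T_i:C_1\to C_1$ be nonexpansive and $\mu_i\in(0,1)$. Put $U_{n,n+1}=I$,
$$U_{n,k}=\mu_kT_kU_{n,k+1}+(1-\mu_k)I\qquad(k=n,\dots,1),$$
and $W_n=U_{n,1}$. These mappings are nonexpansive and fix each point of $\bigcap_iF(T_i)$.

**Lemma 2.5.** *There are constants $c_0,c_1,\dots$, depending only on $\{\mu_i\}$, with the following property. If $x\in C_1$, $p\in\bigcap_iF(T_i)$ and $D=\|x-p\|^2-\|W_nx-p\|^2$, then*
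$$\|W_nx-x\|\le c_0\sqrt D,\qquad \|T_kx-x\|\le c_k\sqrt D\quad(1\le k\le n).$$

*Proof.* Put $D_k=\|x-p\|^2-\|U_{n,k}x-p\|^2\ge0$. Let $b_k=\|T_kU_{n,k+1}x-x\|$ for $k\le n$, and $b_{n+1}=0$. Expanding the square of the convex combination gives
$$D_k\ge\mu_kD_{k+1}+\mu_k(1-\mu_k)b_k^2 .$$
Hence $D\ge\mu_1\cdots\mu_k(1-\mu_k)b_k^2$. Since $\|U_{n,k}x-x\|=\mu_kb_k$, we have $\|W_nx-x\|=\mu_1b_1$ and $\|T_kx-x\|\le b_k+\mu_{k+1}b_{k+1}$. □

We measure the violation of the semigroup constraint by
$$\vartheta(x)=\sup_{0\le h\le1}\|S(h)P_{C_2}x-x\|,\qquad x\in H.$$
This function is $2$-Lipschitz, and $\vartheta(x)\ge\operatorname{dist}(x,C_2)$. By Lemma 2.1(1), if $x_n\rightharpoonup q$ and $\vartheta(x_n)\to0$, then $q\in F(\mathcal S)$.

**Lemma 2.6.** *Let $x\in C_2$, $p\in F(\mathcal S)$, $t>0$ and $D=\|x-p\|^2-\|\sigma_tx-p\|^2$. Then*
$$\vartheta(\sigma_tx)\le\vartheta(x)+2\sqrt D,\qquad \min\{1,t\}\,\vartheta(\sigma_tx)\le9\sqrt D .$$

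*Proof.* Put $z=\sigma_tx$. Then
$$\frac1t\int_0^t\|S(s)x-z\|^2ds=\frac1t\int_0^t\|S(s)x-p\|^2ds-\|z-p\|^2\le D.\tag{2.2}$$
So $\|S(s)x-z\|\le\sqrt D$ for some $s$. As $\vartheta(S(s)x)\le\vartheta(x)$, the first inequality follows.

For $h,s\in[0,t/2]$ we have
$$\|S(h)z-z\|\le\|z-S(s)x\|+\|S(s+h)x-z\|.$$
Averaging over $s\in[0,t/2]$ and using (2.2) gives $\|S(h)z-z\|\le2\sqrt{2D}\le3\sqrt D$. Now let $h\in[0,1]$ and $N=\lceil2/t\rceil\le3/\min\{1,t\}$. Then
$$\|S(h)z-z\|\le N\|S(h/N)z-z\|\le3N\sqrt D.\qquad\square$$

Let $r>0$, let $K:H\to\mathbb R$ be differentiable, and let $\eta:C_1\times C_1\to H$. The resolvent $S_rx$ is the set of $y\in C_1$ such that
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\qquad\text{for all } z\in C_1 .$$

**Definition 2.2.** A *problem* consists of a starting point $x_1\in H$ and data with the following properties.

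- **(D1)** $S_r:H\to C_1$ is single-valued and firmly nonexpansive, and $F(S_r)=\Omega$.
- **(D2)** Each $V_i:C_1\to C_1$ is a $k_i$-strict pseudo-contraction. The mappings $W_n$ are generated by $T_i=\gamma_iI+(1-\gamma_i)V_i$, where $\gamma_i\in[k_i,1)$, and by weights $\mu_i\in(0,1)$.
- **(D3)** $\mathcal S$ is a nonexpansive semigroup on $C_2$, and $\Gamma=\Omega\cap F(\mathcal S)\cap\bigcap_iF(V_i)\ne\emptyset$.
- **(D4)** $u\in H$, and $f:H\to H$ is a contraction with constant $\xi\in(0,1)$. The operator $A$ is bounded and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>0$. Moreover $\mu>0$ and $0<\gamma\xi<1+\mu\bar\gamma$.

The set $\Gamma$ is closed and convex. The mapping $B-\gamma f$ is Lipschitz and strongly monotone with constant $\kappa=1+\mu\bar\gamma-\gamma\xi$. So there is a unique $x^*\in\Gamma$ with
$$\langle u+\gamma f(x^*)-Bx^*,\,q-x^*\rangle\le0\qquad\text{for all }q\in\Gamma.\tag{2.3}$$
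If $\gamma f=h'$, then $x^*$ is the minimizer of $\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$ on $\Gamma$, which is the point sought in [6].

For $K=\frac12\|\cdot\|^2$ and $\eta(x,y)=x-y$, condition (D1) holds in any Hilbert space under the usual assumptions [14]. These are that $\Theta(x,y)+\varphi(y)-\varphi(x)$ is monotone, vanishes for $x=y$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$.

By a *Ye–Huang problem* we mean one satisfying all hypotheses of [6, Theorem 3.1] other than (1.2). There, firm nonexpansiveness of $S_r$ is assumed and the rest of (D1) is taken from [15]. Those hypotheses include the assumptions of the next lemma.

**Lemma 2.7.** *Suppose that there are $L,\mu_0>0$ such that, for all $x,y\in C_1$, we have $\eta(x,y)=-\eta(y,x)$, $\|\eta(x,y)\|\le L\|x-y\|$ and*
$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\tfrac{\mu_0}2\|x-y\|^2 .$$
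*If $K'$ maps weakly convergent sequences to norm convergent sequences, with the corresponding limit, then $C_1$ is boundedly compact.*

*Proof.* Exchanging $x$ and $y$ and adding gives $\mu_0\|x-y\|^2\le\langle K'(y)-K'(x),\eta(y,x)\rangle$. Hence $\mu_0\|x-y\|\le L\|K'(x)-K'(y)\|$ on $C_1$. So weakly convergent sequences in $C_1$ converge in norm. □

## 3. Main Results

**Theorem 3.1.** *Assume (D1)–(D4), (P), (C1) and (C2). Assume also one of the following:*

*(a) $C_1$ or $C_2$ is boundedly compact;*

*(b) (C3) holds.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ in (1.1) converge strongly to $x^*$.*

*Proof.* We work only with indices beyond the point from which (P) holds. In particular $\alpha_n\le\lambda_n$. The letter $M$ denotes constants, independent of the indices, which may change from line to line. Put
$$v_n=P_{C_2}W_ny_n,\qquad z_n=\sigma_{t_n}v_n,\qquad w=u+\gamma f(x^*)-Bx^*,$$
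$$a_n=\|x_n-x^*\|^2,\qquad g_n=\max\{0,\langle w,x_{n+1}-x^*\rangle\}.$$
For every $q\in\Gamma$,
$$\|z_n-q\|\le\|v_n-q\|\le\|W_ny_n-q\|\le\|y_n-q\|\le\|x_n-q\|.\tag{3.1}$$
The proof has five steps.

**Step 1.** *Boundedness and two descent inequalities.*

By (P), $\|\lambda_nI-\alpha_nB\|\le\lambda_n-\alpha_n(1+\mu\bar\gamma)$. Hence the vector
$$x_{n+1}-x^*-\alpha_nw=\alpha_n\gamma(f(y_n)-f(x^*))+\beta_n(x_n-x^*)+(\lambda_nI-\alpha_nB)(z_n-x^*)$$
has norm at most $(1-\kappa\alpha_n)\|x_n-x^*\|$, where $0\le\kappa\alpha_n\le1$. It follows that $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,\|w\|/\kappa\}$, so $\{x_n\}$ is bounded. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ gives
$$a_{n+1}\le(1-\kappa\alpha_n)a_n+2\alpha_ng_n.\tag{3.2}$$
Boundedness also gives
$$\|x_{n+1}-\beta_nx_n-\lambda_nz_n\|\le M\alpha_n.\tag{3.3}$$

Define $\rho_n\ge0$ and $\Delta(J)$ by
$$\rho_n^2=a_n-\|z_n-x^*\|^2+\beta_n\|x_n-z_n\|^2+\frac{\alpha_n}{\lambda_n},\qquad \Delta(J)=\sum_{n\in J}\lambda_n\rho_n^2 .$$
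Then $\|\beta_nx_n+\lambda_nz_n-x^*\|^2=a_n-\lambda_n\rho_n^2+\alpha_n$. By (3.3), $a_{n+1}\le a_n-\lambda_n\rho_n^2+M\alpha_n$. Summing over an interval $J$, we get
$$\alpha(J)\le\Delta(J)\le M(1+\alpha(J)).\tag{3.4}$$

**Step 2.** *Estimates for one iteration.*

In (3.1) with $q=x^*$, each decrease of the squared distance is at most $\rho_n^2$. So (2.1) and Lemmas 2.5 and 2.6 give
$$\|x_n-y_n\|\le\rho_n,\qquad\|T_iy_n-y_n\|\le c_i\rho_n\ \ (i\le n),\qquad\|x_n-v_n\|\le M\rho_n,\tag{3.5}$$
$$\vartheta(z_n)\le\vartheta(x_n)+M\rho_n,\qquad\tau_n\vartheta(z_n)\le9\rho_n.\tag{3.6}$$
Since $\alpha_n/\lambda_n\le1$, we have $\alpha_n\le\lambda_n\rho_n$. Also $\sqrt{\beta_n}\,\|x_n-z_n\|\le\rho_n$. Thus (3.3) yields
$$\|x_{n+1}-z_n\|\le M\rho_n,\qquad\text{and}\qquad\|x_{n+1}-x_n\|\le M\lambda_n\rho_n\ \text{ if }\lambda_n\le\tfrac12.\tag{3.7}$$
Consequently
$$\tau_n\vartheta(x_{n+1})\le M\rho_n,\qquad\vartheta(x_{n+1})\le\vartheta(x_n)+M\lambda_n\rho_n.\tag{3.8}$$
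For the last inequality, use the second part of (3.7) if $\lambda_n\le\frac12$. Otherwise use its first part, (3.6) and $\rho_n\le2\lambda_n\rho_n$.

**Step 3.** *If $\Delta$ is small near $n$, then $g_n$ is small.*

Conditions (C1) and (C2) imply $\sum d_n=\infty$, and hence $\sum\lambda_n=\infty$. Let $n'>n$ be the least index with $\lambda([n+1,n'])\ge\frac12$, and put $J_n^+=[n,n']$. Since $d(J_n^+)\le\lambda(J_n^+)<3$, (C2) gives $\alpha(J_n^+)\to0$.

Next choose an interval $J_n$ ending at $n$, and a number $\omega_n$, as follows.

- In case (a), $J_n$ is the shortest such interval with $d(J_n)\ge1$, and $\omega_n=1$. Then $d(J_n)\le2$ and $\min J_n\to\infty$, so $\alpha(J_n)\to0$.
- In case (b), $J_n$ attains the minimum defining $\theta_n$, and $\omega_n=\lambda(J_n)+1/d(J_n)$.

In both cases $\omega_n\ge\max\{1,1/d(J_n)\}$. Put
$$\bar\alpha_n=\omega_n\alpha(J_n)+\alpha(J_n^+),\qquad\bar\Delta_n=\omega_n\Delta(J_n)+\Delta(J_n^+).$$
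In both cases,
$$\{n:\bar\alpha_n>c\}\ \text{ is negligible for every }c>0.\tag{3.9}$$
Along the indices with $\bar\alpha_n\le1$ we have $\min J_n\to\infty$ by (C1), so Steps 1 and 2 eventually apply throughout $J_n$.

We claim that $g_n\to0$ along every subsequence of these indices on which $\bar\Delta_n\to0$. All limits in the rest of this step are taken along such a subsequence.

Choose $m=m(n)\in J_n$ minimizing $\rho_m/\tau_m$. Then $(\rho_m/\tau_m)^2d(J_n)\le\Delta(J_n)$, so (3.8) gives
$$\vartheta(x_{m+1})\le M\bar\Delta_n^{1/2}\to0.\tag{3.10}$$

Let $j$ be either $m+1$ or $n+1$, and let $j'\ge j$ be the least index with $\lambda([j,j'])\ge\frac12$. Then $[j,j']\subset J_n\cup J_n^+$, so some $k\in[j,j']$ has $\rho_k^2\le2\bar\Delta_n$. Since $\sum_{j\le i<k}\lambda_i<\frac12$, (3.7) and the Cauchy–Schwarz inequality give
$$\|x_k-x_j\|\le M\sum_{j\le i<k}\lambda_i\rho_i\le M\bar\Delta_n^{1/2}\to0 .$$
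Using (3.5) at the index $k$, we obtain $x_j-S_rx_j\to0$ and $x_j-T_iS_rx_j\to0$ for each $i$. By Lemmas 2.1 and 2.2, all weak cluster points of $\{x_{m+1}\}$ and of $\{x_{n+1}\}$ lie in $\Omega\cap\bigcap_iF(V_i)$.

In case (a), (3.10) shows that the weak cluster points of $\{x_{m+1}\}$ lie in $\Gamma$. The distances from $x_{m+1}$ to $C_1$ and to $C_2$ tend to zero, so this sequence is relatively compact. Hence $\operatorname{dist}(x_{m+1},\Gamma)\to0$. By (3.1) and (3.3),
$$\operatorname{dist}(x_{n+1},\Gamma)\le\operatorname{dist}(x_{m+1},\Gamma)+M\alpha(J_n)\to0 .$$
By (2.3), $g_n\le\|w\|\operatorname{dist}(x_{n+1},\Gamma)\to0$.

In case (b), (3.8) and (3.10) give
$$\vartheta(x_{n+1})\le\vartheta(x_{m+1})+M\sqrt{\lambda(J_n)\Delta(J_n)}\le M\bar\Delta_n^{1/2}\to0 .$$
So the weak cluster points of $\{x_{n+1}\}$ lie in $\Gamma$, and (2.3) again gives $g_n\to0$.

**Step 4.** *For every $\varepsilon>0$, the set $\{n:g_n>\varepsilon\}$ is negligible.*

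By Step 3 there is $\delta>0$ such that $\bar\Delta_n>2\delta$ for all large $n$ with $g_n>\varepsilon$ and $\bar\alpha_n\le1$. Fix $c\in(0,1)$. Let $J$ be an interval with $\alpha(J)\le2$ and $\min J$ large, and put
$$E=\{n\in J:g_n>\varepsilon,\ \bar\alpha_n\le c\}.$$
For $n\in E$, one of the two terms of $\bar\Delta_n$ exceeds $\delta$. The corresponding interval $G_n\in\{J_n,J_n^+\}$ contains $n$ and satisfies
$$\alpha(G_n)\le1,\qquad\alpha(G_n)\le\frac c\delta\,\Delta(G_n).$$
The interval $U=J\cup\bigcup_{n\in E}G_n$ has $\alpha(U)\le4$, because its part on either side of $J$ lies in a single $G_n$. Lemma 2.4 and (3.4) now give
$$\alpha(E)\le\frac{2c}\delta\,\Delta(U)\le\frac{Mc}\delta .$$
Together with (3.9), this shows that $\alpha(\{n\in J:g_n>\varepsilon\})\le Mc/\delta+o(1)$ as $\min J\to\infty$. Since $M$ and $\delta$ do not depend on $c$, the assertion follows.

**Step 5.** *Strong convergence.*

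Put $a=\limsup a_n$. For large $l$, let $J=[k,l]$ be the shortest interval ending at $l$ with $\alpha(J)\ge1$. Then $\alpha(J)\le2$, and $k\to\infty$ as $l\to\infty$. The sequence $\{g_n\}$ is bounded, so (3.2) and Step 4 give
$$a_{l+1}\le e^{-\kappa}a_k+2\sum_{n\in J}\alpha_ng_n\le e^{-\kappa}a_k+4\varepsilon+o(1).$$
Thus $a\le e^{-\kappa}a+4\varepsilon$ for every $\varepsilon>0$, and $a=0$. By (3.1), $y_n\to x^*$ as well. □

We turn to necessity. The first example below adapts Halpern's argument [16]. The second combines a rotation with a projection, as [8, Example 5.2] does for resolvents.

**Theorem 3.2.** *For each $b>1$ there are two Ye–Huang problems in $\mathbb R^2$ with $B=bI$ and the following property. For any control sequences, if $x_n\to x^*$ in both problems, then (C1) and (C2) hold.*

*Proof.* Take $C_2=\mathbb R^2$, $\Theta=0$, $\varphi=0$, $V_i=I$, $k_i=\gamma_i=0$, $\mu_i=\frac12$, $A=I$, $\mu=b-1$, $K=\frac\mu2\|\cdot\|^2$ and $\eta(x,y)=x-y$. Conditions (i)–(iii) of [6, Theorem 3.1] hold, the last with $D_x=\{x\}$ and $z_x=x$. Moreover $S_r=P_{C_1}$.

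First let $C_1=\mathbb R^2$, $S(s)=I$, $u=0$, $f(x)=x/2$, $\gamma=2b-1$ and $x_1\ne0$. Then $x^*=0$ and $x_{n+1}=(1-\alpha_n/2)x_n$. Convergence to $x^*$ implies (C1).

Next let $C_1=\mathbb R\times\{0\}$, $u=(1,0)$, $f=0$, $\gamma=1$ and $x_1=0$, and let $S(s)$ be the rotation through the angle $s$. Then $\Gamma=\{0\}$. With $s_n=(\sin t_n)/t_n$, the first coordinate $\zeta_n$ of $x_n$ satisfies
$$\alpha_n(1-bs_n\zeta_n)=\zeta_{n+1}-\zeta_n+\lambda_n(1-s_n)\zeta_n .$$
Here $|s_n|\le1$ and $0\le1-s_n\le2\tau_n^2$. Suppose that $x_n\to0$, and let $0<\varepsilon\le1/(2b)$. Then $|\zeta_n|\le\varepsilon$ for large $n$. Summing over an interval $J$ of such indices gives
$$\tfrac12\alpha(J)\le2\varepsilon+2\varepsilon\,d(J).$$
This proves (C2). □

The next theorem concerns the necessity of (C3). Its proof uses a semigroup whose means converge weakly but not strongly. That phenomenon is known for nonexpansive iterates [17, 18], and Kirszbraun's theorem is used for related examples in [18, 19]. Our semigroup rests on the classical fact that Markov kernels do not increase the Hellinger distance.

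**Theorem 3.3.** *Let $\beta_n=0$ for all $n$. The following are equivalent.*

*(i) The sequences $\{\alpha_n\}$ and $\{t_n\}$ satisfy (C1), (C2) and (C3).*

*(ii) For every problem satisfying (D1)–(D4), in any Hilbert space, and every sequence $t_n'\ge t_n$, the iteration (1.1) with averaging times $t_n'$ converges strongly to $x^*$.*

*Proof.* Conditions (C2) and (C3) persist when the $t_n$ are increased. Also (C2) implies $\alpha_n\to0$, and hence (P). So (i) implies (ii) by Theorem 3.1.

By Theorem 3.2, (ii) implies (C1) and (C2). Assume that these two conditions hold and that (C3) fails. We construct a counterexample to (ii) in four steps.

**Step 1.** *Selection of the indices.*

There are $c\in(0,1)$ and intervals $J_i$ with $\min J_i\to\infty$ and $\alpha(J_i)\le2$, such that the sets $E_i=\{n\in J_i:\theta_n>c\}$ satisfy $\alpha(E_i)\ge c$. Write $E=\bigcup_iE_i$.

For $n\in E$, let $N_n$ be the largest $N\in[1,n]$ with $d([n-N+1,n])\le1/N$. Since $\sum d_n=\infty$, we have $n-N_n\to\infty$. For large $n\in E$ put
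$$R_n=[n-N_n+1,n],\qquad R_n'=[n-N_n,n].$$
By maximality $d(R_n')>1/(N_n+1)$, so $c<\theta_n\le2(N_n+1)\alpha(R_n')$. Therefore
$$d(R_n)\le\frac1{N_n}\le\frac4c\,\alpha(R_n').\tag{3.11}$$
As $d(R_n')\le2$, (C2) gives $\alpha(R_n')\to0$. Hence $N_n\to\infty$ along $E$.

Put $U_i=J_i\cup\bigcup_{n\in E_i}R_n'$. After passing to a subsequence of $\{J_i\}$, we may assume that

- $\alpha(U_i)\le3$ and $\max U_i+1<\min U_{i+1}$ for all $i$;
- $N_n\ge8$ for all $n\in E$;
- $\alpha_n\le\frac12$ for all $n\ge n_0:=\min U_1$.

Call a maximal interval contained in $\bigcup_{n\in E}R_n$ a *run*. Each run lies in one $U_i$, and $n_0$ lies in no run. On a run we have $t_n<1$ and $d_n=t_n^2$. For a run $G$, let $n_G=\min(E\cap G)$ and $h_G=2/N_{n_G}\le\frac14$. Note that $R_{n_G}\subset G$. We claim that
$$\sum_{G\subset U_i}h_G\le\frac{24}c,\qquad\sum_{G\subset U_i}d(G)\le\frac{48}c.\tag{3.12}$$
The first bound follows from (3.11), because the intervals $R'_{n_G}$ are disjoint. For the second, apply Lemma 2.4 to $\{R_n:n\in E_i\}$. Each index lies in at most four of the corresponding intervals $R_n'$, and (3.11) gives the bound.

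**Step 2.** *The semigroup.*

Let $H=L^2(-\infty,0)\oplus\ell^2$, let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$, and let $C_2$ be the cone of nonnegative elements of $H$. Let $1=q_0>q_1>\cdots\to0$ be numbers to be chosen below. For $x=(g,(\zeta_j))\in H$ and $s\ge0$, put $F_{-1}(s)=0$ and
$$F_j(s)=e^{-q_js}\sum_{i\le j}\zeta_i^2+\int_0^se^{-q_j(s-v)}g(-v)^2\,dv .$$
The difference $F_j(s)-F_{j-1}(s)$ combines the squares $\zeta_i^2$ and $g(-v)^2$ with nonnegative weights. Its square root is therefore a seminorm $|x|_{j,s}$ on $H$. Letting $j\to\infty$ in $F_j(s)$ gives
$$\|g(\cdot-s)\|^2_{L^2(-\infty,0)}+\sum_j|x|_{j,s}^2=\|x\|^2.\tag{3.13}$$
For $x\in C_2$ define
$$S(s)x=\big(g(\cdot-s),\,(|x|_{j,s})_{j\ge0}\big).$$
By (3.13) and the triangle inequality for the seminorms, $S(s)$ preserves norms and is nonexpansive. Clearly $S(0)=I$, and the semigroup law follows from
$$F_j(s+s')=e^{-q_js'}F_j(s)+\int_0^{s'}e^{-q_j(s'-v)}g(-v-s)^2\,dv .$$
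Orbits are weakly continuous and have constant norm, so they are continuous. Letting $s\to\infty$ shows that a common fixed point has $g=0$, and then that all its $F_j$ vanish. Thus $F(\mathcal S)=\{0\}$.

Put $c'=c/200$. By dilating a bump function, choose a smooth $\psi\ge0$, supported in some interval $[-\ell,-1]$, with $\|\psi\|=1$ and $\|\psi'\|^2\le c'$. Set
$$u=(\psi,0),\qquad C_1=\mathbb Ru\oplus\ell^2,\qquad\Pi_j=\{au+be_j:a,b\ge0\}\subset C_1\cap C_2 .$$

Let $j\ge1$ and $x\in\Pi_i$ with $i\le j$. For $s\ge\ell$,
$$F_j(s)\ge(1-q_js)\|x\|^2,\qquad F_{j-1}(s)\le e^{-q_{j-1}(s-\ell)}\|x\|^2 .$$
Hence
$$\big\|S(s)x-\|x\|e_j\big\|^2\le2\big(\|x\|^2-|x|_{j,s}^2\big)\le2\big(q_js+e^{-q_{j-1}(s-\ell)}\big)\|x\|^2 .$$
This bound holds trivially for $s<\ell$.

Given $q_{j-1}$, choose $s_j\ge t_j$ so large that the mean of $e^{-q_{j-1}(s-\ell)}$ over $[0,s_j]$ is at most $4^{-j-1}$. Then choose $0<q_j\le q_{j-1}/2$ with $q_js_j\le4^{-j-1}$. If a run $G$ starts at $j+1$, require also that $|G|\sqrt{q_j}\le2^{-j}$, where $|G|$ is the number of elements of $G$. These choices give
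$$\big\|\sigma_{s_j}x-\|x\|e_j\big\|\le2^{-j}\|x\|\qquad(x\in\Pi_i,\ i\le j).\tag{3.14}$$

For $s\le1$ and $a,b\ge0$ we have $S(s)(au+be_j)=(a\psi(\cdot-s),0)+bS(s)e_j$. Moreover
$$\|S(s)e_j-e_j\|^2=2(1-e^{-q_js/2})\le q_j,\qquad 1-\langle\psi(\cdot-s),\psi\rangle=\tfrac12\|\psi(\cdot-s)-\psi\|^2\le c's^2 .$$
Let $\chi(t)$ be the mean of $\langle\psi(\cdot-s),\psi\rangle$ over $s\in[0,t]$. Then, for $t\le1$,
$$\big\|P_{C_1}\sigma_t(au+be_j)-(a\chi(t)u+be_j)\big\|\le b\sqrt{q_j},\qquad1-c't^2\le\chi(t)\le1.\tag{3.15}$$

**Step 3.** *The remaining data and a comparison sequence.*

For $x\in\Pi_j$, let $\angle x\in[0,\pi/2]$ be the angle between $x$ and $u$, with $\angle0=0$. Put $h_j=h_G$ if a run $G$ starts at $j+1$, and $h_j=0$ otherwise.

Let $V$ map each $\Pi_j$ into itself by keeping the norm and replacing the angle by $\max\{\angle x-2h_j,0\}$. It does not decrease inner products. Indeed, within one $\Pi_j$ differences of angles do not increase, and for $x\in\Pi_i$, $y\in\Pi_j$ with $i\ne j$,
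$$\langle x,y\rangle=\|x\|\|y\|\cos\angle x\,\cos\angle y .$$
So $V$ is nonexpansive on $\bigcup_j\Pi_j$. By Lemma 2.1(2) it extends to a nonexpansive mapping $V:C_1\to C_1$.

Take $V_1=V$, $V_i=I$ for $i\ge2$, $k_i=\gamma_i=0$ and $\mu_i=\frac12$. Then $W_n=W:=(I+V)/2$. The mapping $W$ sends $\Pi_j$ into itself. It lowers the angle of $x$ by $\delta=\min\{h_j,\frac12\angle x\}$ and multiplies the norm by $\cos\delta$.

Take also $\Theta=0$, $\varphi=0$, $K=\frac12\|\cdot\|^2$, $\eta(x,y)=x-y$, $f=0$, $A=I$, $\mu=\gamma=1$ and any $x_1$. Then (D1)–(D4) hold, $S_r=P_{C_1}$ and $x^*=0$. Let $t_n'=t_n$ if $n$ lies in a run, and $t_n'=s_n$ otherwise. The iteration gives
$$y_{n+1}=\alpha_nu+(1-2\alpha_n)P_{C_1}\sigma_{t_n'}P_{C_2}Wy_n .$$

Define $p_{n_0}=0$ and $p_{n+1}=\alpha_nu+(1-2\alpha_n)p_n'$, where, writing $Wp_n=au+be_j$,
$$p_n'=\begin{cases}a\chi(t_n)u+be_j&\text{if $n$ lies in a run},\\ \|Wp_n\|e_n&\text{otherwise}.\end{cases}$$
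By induction $\|p_n\|\le\frac12$. For $n>n_0$ we have $p_n\in\Pi_j$, where $j$ is the last index before $n$ that lies in no run. By (3.14), (3.15) and the choice of $q_j$, the errors $\|P_{C_1}\sigma_{t_n'}Wp_n-p_n'\|$ are summable. Since $P_{C_1}\sigma_{t_n'}P_{C_2}W$ is nonexpansive, Lemma 2.3 gives $y_n-p_n\to0$.

**Step 4.** *The sequence $\{p_n\}$ does not tend to zero.*

Put $\delta_n=\angle p_n-\angle Wp_n$. It vanishes unless $n\in[k,l+1]$ for some run $G=[k,l]$. In that case $\delta_n=\min\{h_G,\frac12\angle p_n\}$.

Multiplying the $u$-coordinate by $\chi\in[\frac12,1]$ raises the angle by at most $\frac12\log(1/\chi)\le1-\chi$, because $v\mapsto\arctan e^v$ is $\frac12$-Lipschitz. Adding $\alpha_nu$ does not raise the angle. So for $n\in G$,
$$\angle p_{n+1}\le\angle p_n'\le\angle p_n-\delta_n+c'd_n.\tag{3.16}$$
By (3.12), $c'd(G)\le\frac14$. Therefore
$$\sum_{n=k}^{l+1}\delta_n\le\frac\pi2+\frac14<2,\qquad\sum_{n=k}^{l+1}\frac{\delta_n^2}2\le h_G.\tag{3.17}$$
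The interval $R_{n_G}$ has $2/h_G$ elements, so one of them satisfies $\delta_n<h_G$. At that index $\angle p_n<2h_G\le\frac12$. By (3.16), $\angle p_n'\le\frac34$ from that index to the end of $G$. In particular $\cos\angle p_n'\ge\frac12$ for all $n\in E$.

Let $\tilde d_n=d_n$ on the runs and $\tilde d_n=0$ elsewhere. Then
$$\|p_n\|\ge\|p_n'\|\ge(1-\delta_n^2/2-c'\tilde d_n)\|p_n\|,\qquad\|p_{n+1}\|\ge(1-2\alpha_n)\|p_n'\|+\alpha_n\cos\angle p_n' .$$
Hence
$$\alpha_n\cos\angle p_n'\le\|p_{n+1}\|-\|p_n\|+\big(2\alpha_n+\delta_n^2/2+c'\tilde d_n\big)\|p_n\| .$$
Summing over $J_i$ and using (3.12) and (3.17), we obtain
$$\frac c2\le\Big(6+\frac{24}c\Big)\sup_{n\ge\min J_i}\|p_n\|\qquad\text{for every }i.$$
Thus $p_n\not\to0$. So $y_n\not\to0$, and therefore $x_n\not\to x^*$. This contradicts (ii). □

For the data of [6], the first two theorems give a complete answer.

**Corollary 3.1.** *Suppose that $\limsup\alpha_n/\lambda_n<1$, which says that (P) can be satisfied. Then (1.1) converges strongly to $x^*$ for every Ye–Huang problem satisfying (P) if and only if (C1) and (C2) hold. If $\liminf t_n>0$, the same equivalence holds for the class of all problems satisfying (D1)–(D4) and (P).*

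*Proof.* For necessity, apply Theorem 3.2 with $b>1$ chosen so that $b\alpha_n\le\lambda_n$ for large $n$. For Ye–Huang problems, sufficiency follows from Lemma 2.7 and Theorem 3.1(a).

If $\liminf t_n>0$, then $\lambda_n\le Md_n$. For the shortest interval $J$ ending at $n$ with $d(J)\ge1$, we get $\theta_n\le(2M+1)\alpha(J)$, which tends to zero by (C2). So Theorem 3.1(b) applies. □

**Corollary 3.2.** *If $\sum\alpha_n=\infty$ and*
$$\frac{\alpha_n}{(1-\beta_n)\min\{1,t_n^2\}}\to0,$$
*then (1.1) converges strongly to $x^*$ for every problem satisfying (D1)–(D4). For $\alpha_n=n^{-a}$, $1-\beta_n=n^{-b}$ and $t_n=n^{-c}$ with $a,b,c\ge0$, convergence for every such problem holds if and only if $b+2c<a\le1$.*

*Proof.* Under the first hypothesis, (P) and (C2) are immediate. Taking $k=n$ gives $\theta_n\le2\alpha_n/d_n\to0$, so Theorem 3.1(b) applies. This covers the case $b+2c<a\le1$.

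If $a>1$, then (C1) fails. If $a\le1$ and $a\le b+2c$, then $\alpha_n\ge d_n$ and $\sum\alpha_n=\infty$, so (C2) fails. In both cases Theorem 3.2 gives a counterexample. □

The conditions (1.2) imply the first hypothesis of Corollary 3.2, which therefore contains [6, Theorem 3.1]. The last corollary shows that (C3) does not follow from (C1) and (C2).

**Corollary 3.3.** *Let $\alpha_n=1/n$, $\beta_n=0$, $\nu\ge1$ and $n_j=\lfloor j^\nu\rfloor$. Consider problems satisfying (D1)–(D4) and positive sequences $\{t_n\}$ with $t_{n_j}\ge1$ for all $j$.*

*(1) If $C_1$ or $C_2$ is boundedly compact, then $x_n\to x^*$.*

*(2) Without compactness, $x_n\to x^*$ for all such problems and sequences if and only if $\nu<2$.*

*Proof.* Put $\ell_j=n_{j+1}-n_j=O(j^{\nu-1})$. An interval $J$ meets at most $1+d(J)$ of the blocks $[n_j,n_{j+1}-1]$. The sum of $\alpha_n$ over the $j$th block is at most $\ell_j/n_j\to0$. So (C2) holds, and Theorem 3.1(a) gives (1).

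For $n$ in the $j$th block, taking $k=n_j$ gives $\theta_n\le\ell_j(\ell_j+1)/n_j=O(j^{\nu-2})$. Thus (C3) holds if $\nu<2$.

Now let $\nu\ge2$, so that $\ell_j\ge j^{\nu-1}\ge\sqrt{n_j}$. Take $t_{n_j}=1$, and $t_n=1/n$ at all other indices. Let $n_j+\ell_j/2\le n<n_{j+1}$ with $j$ large. If $n_j<k\le n$, then $\alpha([k,n])/d([k,n])\ge1$. If $k\le n_j$, then
$$\alpha([k,n])\,\lambda([k,n])\ge\frac{\ell_j^2}{4n_{j+1}}>\frac15 .$$
So $\theta_n>\frac15$ at these indices. They carry at least one third of the sum of $\alpha_n$ over each late block, so (C3) fails. Theorem 3.3 provides a problem and times $t_n'\ge t_n$ for which $x_n\not\to x^*$. □

**Remark 3.1.** The necessity of (C3) is proved only in the sense of Theorem 3.3, with $\beta_n=0$ and with the $t_n$ as lower bounds. For noncompact problems with exactly prescribed times satisfying $\liminf t_n=0$, we do not claim a characterization of all admissible sequences.
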